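# Error Exponents of Drifting Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a drifting game, a shepherd steers chips through $\mathbb R^n$ against an adversary who need obey only weakly. We ask how fast a shepherd with no deadline can drive to zero the fraction of chips whose average drift lies outside a given convex set. Under mild nondegeneracy conditions, we determine the best exponential rate for every game and every convex target, and we give an algorithm that attains it. The same formula gives the optimal error exponent in Blackwell's approachability games. Blackwell's principle that a convex set is no harder than the halfspaces containing it fails for exponents, and the formula shows what replaces it.

For the move sets used in boosting and any target cone, convex or not, we find the exponent in closed form. It depends only on the largest ball inscribed in the cone. Knowing the number of rounds does not improve the exponent for these cones, but for an interval it can improve the exponent by an arbitrarily large factor.

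**Keywords:** drifting games, approachability, boosting, large deviations

## 1. Introduction

The drifting game of Schapire (2001) extends Freund's (1995) majority-vote game by letting the shepherd choose a direction for each chip as well as a weight. Yet the games that Schapire solves make little use of this freedom. Their losses are monotone in each coordinate, so the sign of every weight is known before play begins. Much less is known about targets, such as an interval or a narrow cone, for which the shepherd has to steer.

Schapire remarked that his game resembles the games of Blackwell (1956), in which a player steers an average payoff toward a set. Blackwell proved that a convex set can be approached exactly when every halfspace containing it can be. For a halfspace, the shepherd can make the fraction of misplaced chips fall exponentially, as AdaBoost does with the training error (Freund & Schapire, 1997). This suggests the following question. *What is the best exponential rate for a general convex target, and is it the rate of the hardest halfspace?*

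The answer, stated in Section 2, is that each halfspace must be assigned a learning rate, and that these cannot be chosen independently. Their reciprocals must form a convex function of the halfspace for chips outside the target, and a concave function for chips inside it. Subject to one compatibility condition at the boundary, there is no other obstruction. Section 3 gives the same theorem for Blackwell's games. We present the optimal algorithm in Section 4 and the matching lower bound in Section 5.

Section 6 gives ways of evaluating the formula, and Section 7 solves two families of games. Suppose that the permitted moves fill out a unit ball, as they do in boosting, and that the minimum drift is $\delta=\tanh\eta$. Let the target be a cone in which the largest ball centered at a unit vector has radius $\sigma$. We show that the best possible error shrinks, per round, by the factor

$$\frac{\cosh\left(\frac{1-\sigma}{1+\sigma}\,\eta\right)}{\cosh\eta}.$$

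At $\sigma=1$ this is AdaBoost's $\sqrt{1-\delta^2}$. For a narrow cone and small $\delta$, the exponent has order $\sigma\delta^2$. The halfspaces would suggest $\delta^2$, and the usual analysis of a sum of exponentials gives only $\sigma^2\delta^2$.

To our knowledge, these exponents have not been determined before. Freund and Opper (2002) and Wang and Kohn (2022) study long drifting games in the diffusion limit, where $\delta$ shrinks with the number of rounds and the loss tends to a constant. Mukherjee and Schapire (2010, 2013) and Luo and Schapire (2014) solve further games with monotone losses. In approachability, martingale inequalities give exponential bounds without matching lower bounds (Perchet, 2014), while sharp results concern polynomial rates for the distance to the target (Mannor & Perchet, 2013). Closest in spirit is the work of Venkataramanan and Lin (2013) on scheduling. They give conditions under which minimizing the drift of a given Lyapunov function maximizes the exponent of the event that this function overflows. Our problem is to find the right function for a given target.

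## 2. Drifting toward a target

The game is played with $m$ chips, which start at the origin of $\mathbb R^n$. On round $t$, the shepherd announces a vector $w_i^t\in\mathbb R^n$ for each chip $i$. The adversary answers with moves $z_i^t$ from a set $B\subseteq\mathbb R^n$ such that

$$\sum_i w_i^t\cdot z_i^t\ \ge\ \delta\sum_i\|w_i^t\|. \tag{1}$$

Weights are measured in an $l_p$-norm, and moves and positions in the dual $l_q$-norm. We write $s_i^t=z_i^1+\dots+z_i^t$ for the position after $t$ rounds. We keep Schapire's two conditions on $B$.

**Assumption 1.** Every $z\in B$ has $\|z\|\le1$.

**Assumption 2.** For some $\mu>0$, every $w$ admits a $z\in B$ with $w\cdot z\ge(\delta+\mu)\|w\|$.

Fix a *target* $A\subseteq\mathbb R^n$. Chip $i$ is a *stray* at time $t\ge1$ if $s_i^t/t\notin A$, and $\mathrm{err}_t$ is the fraction of strays. A number $E$ is *attainable* if there is a constant $C$ such that, for every $m$, some shepherd guarantees

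$$\mathrm{err}_t\le Ce^{-Et}\qquad\text{for all }t\ge1 .$$

The shepherd may use the entire history of all the chips. The *error exponent* $E^*$ is the supremum of the attainable numbers.

For a bounded function $F$ on $B$, let

$$\Phi[F]=\min_w\ \sup_{z\in B}\ \bigl(F(z)+w\cdot z-\delta\|w\|\bigr). \tag{2}$$

By Schapire's Lemma 1 and its proof, the minimum exists and lies between $\inf F$ and $\sup F$, and every minimizer has $\|w\|\le(\sup F-\inf F)/\mu$. Clearly $\Phi$ is monotone, and $\Phi[aF+b]=a\Phi[F]+b$ for $a\ge0$.

For a bounded function $L$ on $\mathbb R^n$, put $(\Phi L)(s)=\Phi[L(s+\cdot)]$. Schapire's Theorems 2 and 3 concern a deadline $T$ that is known in advance. They say that the minimax value of $\frac1m\sum_iL(s_i^T)$ is at most $(\Phi^TL)(0)$ and tends to it as $m\to\infty$. We write $v_T$ for this number when $L$ is the indicator of $\{s:s/T\notin A\}$. Thus

$$v_T=O(e^{-ET})\quad\text{for every attainable }E. \tag{3}$$

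Except in Section 7.1, the target is convex. We describe it as $A=\{x:\xi(x)\le0\text{ for all }\xi\in\mathcal H\}$, where $\mathcal H$ is a nonempty compact set of affine functions, called *walls*.

**Assumption 3.** Some point $x_0$ has $\xi(x_0)<0$ for every wall $\xi$. For every wall $\xi$, some $z\in B$ has $\xi(z)>0$.

This covers polyhedra with nonempty interior, since a wall that no move violates can be deleted. It also covers closed convex cones $A\ne\mathbb R^n$ with nonempty interior, and convex bodies in the interior of the convex hull of $B$.

Scale the walls so that $\xi(x_0)=-1$, and let $\Delta$ be their convex hull. Each $\xi\in\Delta$ is a constraint that holds throughout $A$; it may be the constant $-1$. Let $P=\{r\xi:r\ge0,\ \xi\in\Delta\}$. A nonzero $\zeta=r\xi\in P$ determines both $r=-\zeta(x_0)$ and $\xi$. Define

$$G(\zeta)=-\ln\Phi[e^{\zeta}].$$

We think of $G(r\xi)$ as the progress per round made on the constraint $\xi$ by exponential weights with learning rate $r$. The function $G$ is continuous, since $|G(\zeta)-G(\zeta')|\le\sup_B|\zeta-\zeta'|$, and $G(0)=0$.

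A *schedule* is a pair of bounded functions $\alpha,\beta:\Delta\to(0,\infty)$ for which the sets

$$\mathcal C=\{r\xi:\xi\in\Delta,\ 0\le r\le\alpha(\xi)\},\qquad \mathcal D=\{r\xi:\xi\in\Delta,\ r\ge\beta(\xi)\}$$

are closed and convex. Their convexity means that $1/\alpha$ is convex and $1/\beta$ is concave. The algorithm will use the rates $\alpha$ outside the target and the rates $\beta$ inside it. Where $\beta<\alpha$, it will also use intermediate rates near the boundary. Accordingly, let

$$\Sigma=\bigl\{r\xi:\ r=\alpha(\xi),\ \text{ or }\ r=\beta(\xi),\ \text{ or }\ \beta(\xi)\le r\le\alpha(\xi)\bigr\},\qquad R(\alpha,\beta)=\inf_{\zeta\in\Sigma}G(\zeta).$$

**Theorem 1.** *Under Assumptions 1–3,*

$$E^*=\sup R(\alpha,\beta),$$

*where the supremum is over all schedules. If $E^*>0$, the supremum is attained, and a single algorithm guarantees $\mathrm{err}_t\le\exp(-E^*t+O(\sqrt t))$ for all $t$, uniformly in $m$.*

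## 3. Relation to approachability

In Blackwell's game, a player and an opponent repeatedly and simultaneously pick actions $i$ and $j$ from finite sets, possibly at random. Both then see a payoff vector drawn from a distribution $P_{ij}$, which we take to be supported on a finite set $B\subset\mathbb R^n$.

Let $\mathrm{err}_t$ now be the probability that the average of the first $t$ payoffs lies outside $A$. Let $\Phi[F]$ be the value of the matrix game with entries $\mathbb E_{P_{ij}}F$, in which the player minimizes. Define $E^*$, $G$ and $R$ as before.

**Theorem 2.** *Suppose that some point satisfies all the walls strictly. Suppose also that, for each wall $\xi$ and each action $i$, some $P_{ij}$ gives positive probability to $\{z:\xi(z)>0\}$. Then the conclusions of Theorem 1 hold for Blackwell's game.*

So, for error exponents, the two kinds of game differ only in the operator $\Phi$. A fraction of the chips in one plays the part of a probability in the other. We prove Theorem 2 at the end of Section 5.

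For a single wall $\xi$, both theorems give $E^*=\sup_{r>0}G(r\xi)$. In general they give

$$E^*\ \le\ \inf_{\xi\in\Delta}\ \sup_{r>0}\ G(r\xi). \tag{4}$$

Equality here would be the quantitative form of Blackwell's halfspace principle. We will see that the two sides are positive together, and that they agree in the classical boosting games. We will also see that their ratio can be arbitrarily small.

## 4. An algorithm and its analysis

Fix a schedule. It is convenient to treat time as an extra coordinate, so let $X_i^t=(s_i^t,t)$ and $\hat z=(z,1)$. We identify the affine function $\zeta(x)=u\cdot x+b$ with the vector $(u,b)$, so that $\zeta\cdot\hat z=\zeta(z)$. Let

$$K=\{X\in\mathbb R^{n+1}:\ \xi\cdot X\le0\text{ for all }\xi\in\Delta\}.$$

A chip is a stray exactly when $X_i^t\notin K$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^{n+1}$.

Define

$$h(X)=\max_{\zeta\in\mathcal C}\zeta\cdot X,\qquad g(X)=\sup_{\xi\in\Delta}\beta(\xi)\,\xi\cdot X,\qquad f=h+\min\{g,0\}.$$

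Both $g$ and $h$ are sublinear and Lipschitz. On $K$ we have $h=0$ and $f=g\le0$. Off $K$ we have $f=h>0$. The support function of $\mathcal D$ equals $g$ on $K$ and is $+\infty$ elsewhere.

Our potential is a smoothed version of $e^f$. Although $f$ need not be convex, its subgradients can be located.

**Lemma 3.** *Suppose that $f(Y+Z)\ge f(Y)+\zeta\cdot Z-c|Z|^2$ for some constant $c$ and all $Z$. Then $\zeta\in\Sigma$.*

**Proof:** Taking $Z=\pm\epsilon Y$ and letting $\epsilon\downarrow0$ gives $\zeta\cdot Y=f(Y)$.

Suppose $f(Y)\ge0$. Then $f(Y)=h(Y)$. Since $f\le h$, we get $f(Y+\epsilon Z)\le f(Y)+\epsilon h(Z)$ for every $Z$. Hence $\zeta\cdot Z\le h(Z)$ for every $Z$, and so $\zeta\in\mathcal C$.

Suppose $f(Y)\le0$. Then $Y\in K$, and for $Z\in K$ we have $f(Y+\epsilon Z)=g(Y+\epsilon Z)\le f(Y)+\epsilon g(Z)$. Hence $\zeta\cdot Z\le g(Z)$ on $K$, and so $\zeta\in\mathcal D$.

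If $f(Y)=0$, it follows that $\zeta\in\mathcal C\cap\mathcal D\subseteq\Sigma$. If $f(Y)>0$, then $\zeta=r\xi$ maximizes the inner product with $Y$ over $\mathcal C$, with a positive value. This forces $r=\alpha(\xi)$. If $f(Y)<0$, then $\zeta$ maximizes it over $\mathcal D$, with a negative value. This forces $r=\beta(\xi)$. □

We smooth $f$ by infimal convolution, a standard device in the theory of Hamilton–Jacobi equations (see Lasry & Lions, 1986). Let $\Lambda>0$ be a Lipschitz constant for $f$, let $\Gamma=\sup_B|\hat z|$, and put

$$\epsilon_t=\frac{\Lambda}{\Gamma\sqrt t},\qquad f_t(X)=\min_Y\Bigl(f(Y)+\frac{\epsilon_t}2|X-Y|^2\Bigr). \tag{5}$$

Because $f=\min\{h,h+g\}$, this minimum can be found by solving two convex problems.

On round $t$, the algorithm treats each chip separately. For a chip at $X=X_i^{t-1}$:

1. Find a minimizer $Y$ in Eq. (5), and set $\zeta=\epsilon_t(X-Y)$.
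2. Find a minimizer $w$ in Eq. (2) for the function $F=e^\zeta$.
3. Announce $w_i^t=e^{f_t(X)}w$.

**Theorem 4.** *Under Assumptions 1–3, for every $m$ and $t$, the fraction of chips with $\xi(s_i^t/t)\ge0$ for some wall $\xi$ is at most*

$$\exp\Bigl(-R(\alpha,\beta)\,t+\tfrac32\Lambda\Gamma\sqrt t\Bigr).$$

**Proof:** Write $R=R(\alpha,\beta)$. Comparing $Y$ with $Y+Z$ in Eq. (5) gives

$$f(Y+Z)\ge f(Y)+\zeta\cdot Z-\tfrac{\epsilon_t}2|Z|^2 .$$

So $G(\zeta)\ge R$ by Lemma 3. Using the same $Y$ for the point $X+\hat z$ gives

$$f_t(X+\hat z)\le f_t(X)+\zeta(z)+\epsilon_t\Gamma^2/2 .$$

By the choice of $w$, every $z\in B$ satisfies $e^{\zeta(z)}\le e^{-R}-w\cdot z+\delta\|w\|$. Therefore

$$e^{f_t(X_i^t)}\le e^{\epsilon_t\Gamma^2/2}\Bigl(e^{-R}e^{f_t(X_i^{t-1})}-w_i^t\cdot z_i^t+\delta\|w_i^t\|\Bigr).$$

When we sum over $i$, the last two terms contribute at most zero, by Eq. (1). Also $f_{t+1}\le f_t$ and $f_1(0)\le0$. By induction,

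$$\frac1m\sum_ie^{f_t(X_i^t)}\le\exp\Bigl(-Rt+\frac{\Gamma^2}2\sum_{k\le t}\epsilon_k\Bigr)\le\exp\bigl(-Rt+\Lambda\Gamma\sqrt t\bigr).$$

Finally, $f_t\ge f-\Lambda^2/(2\epsilon_t)=f-\frac12\Lambda\Gamma\sqrt t$, and $f\ge0$ at every chip being counted. □

## 5. A matching lower bound

We now show that the success of any shepherd can be turned into a schedule.

**Theorem 5.** *Under Assumptions 1–3, if $E^*>0$, then some schedule has $R(\alpha,\beta)\ge E^*$.*

The plan is to build a value function $V$ and examine the exponentials that lie below it. Those that lie below it off $K$ will give $\mathcal C$, and those that lie below it on $K$ will give $\mathcal D$. This is in the spirit of Aleksandrov's method of touching a function from below by affine ones.

We first collect three facts about $\Phi$. The third is a finite form of Schapire's lower bound. Mukherjee and Schapire (2010, 2013) use similar roundings for their games.

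**Lemma 6.** *Let $\pi=\mu/(1+\delta+\mu)$.*

1. *If $0\le F_k\uparrow F$ pointwise and $F$ is bounded, then $\Phi[F_k]\to\Phi[F]$.*
2. *For bounded $F$, $\Phi[F]\ge\pi\sup F+(1-\pi)\inf F$.*
3. *For any $F_1,\dots,F_m:B\to[0,c]$ and any weights, there are moves obeying Eq. (1) with $\sum_iF_i(z_i)\ge\sum_i\Phi[F_i]-2c$.*

**Proof:** For Part 1, the minimizers for the $F_k$ are bounded, so they have a limit point $w$. For each $z$, passing to the limit gives $F(z)+w\cdot z-\delta\|w\|\le\lim_k\Phi[F_k]$. The reverse inequality is monotonicity.

For Part 2, take any $w$ and any $z\in B$, and let $z'$ be given by Assumption 2. Then $\pi\,w\cdot z+(1-\pi)\,w\cdot z'\ge\delta\|w\|$. So the supremum in Eq. (2) is at least $\pi F(z)+(1-\pi)F(z')$.

For Part 3 we use Schapire's Lemma 5. It states that $\Phi[F]$ is the infimum over unit vectors $v$ of the supremum of $\mathbb EF(z)$ over finitely supported distributions on $B$ with $\mathbb E\,v\cdot z=\delta$. So each chip has a finitely supported distribution with $\mathbb E\,w_i\cdot z=\delta\|w_i\|$ and $\mathbb EF_i\ge\Phi[F_i]-c/m$.

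Among all distributions on these supports, maximize $\sum_i\mathbb EF_i$ subject to $\sum_i\mathbb E\,w_i\cdot z=\delta\sum_i\|w_i\|$. This linear program has $m+1$ equations, so some optimal solution has at most $m+1$ nonzero probabilities. Thus at most one chip is randomized. Give it whichever of its two moves has the larger value of $w_i\cdot z$. Then Eq. (1) holds, and the objective falls by at most $c$. □

For $0\le E<E^*$, define bounded functions on $\mathbb R^{n+1}$ by $V_E^0=0$ and

$$V_E^{k+1}(X)=\mathbf 1\{X\notin K\}+e^E\,\Phi\bigl[z\mapsto V_E^k(X+\hat z)\bigr].$$

They increase with both $k$ and $E$. Let $V_E=\lim_kV_E^k$, which may be infinite at some points. Note that $V_E\ge1$ off $K$.

**Lemma 7.** *There is an $r_0>0$ such that, for every $0\le E<E^*$:*

1. *$V_E(0)<\infty$;*
2. *if $F\ge0$ is bounded and $F(z)\le V_E(X+\hat z)$ on $B$, then $V_E(X)\ge e^E\Phi[F]$;*
3. *$V_E(X)\ge\pi e^{r_0\xi\cdot X}$ for all $X\in K$ and $\xi\in\Delta$. In particular, $V_E>0$ everywhere.*

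**Proof:** Choose an attainable $E'>E$, with constant $C$. Fix $k$ and $\epsilon>0$, and let $a_t=\frac1m\sum_iV_E^{k-t}(X_i^t)$. For large $m$, Part 3 of Lemma 6 lets the adversary ensure

$$a_t\le\mathrm{err}_t+e^Ea_{t+1}+\epsilon\qquad(0\le t<k),$$

where $\mathrm{err}_0=0$. Since $a_k=0$, we obtain $V_E^k(0)\le\sum_{t<k}e^{Et}(Ce^{-E't}+\epsilon)$. Letting $\epsilon\to0$ and then $k\to\infty$ proves Part 1.

Part 2 follows by applying Part 1 of Lemma 6 to $F_k(z)=\min\{F(z),V_E^k(X+\hat z)\}$.

For Part 3, compactness and Assumption 3 give an $a>0$ such that every wall is at least $a$ somewhere on $B$. By Part 2 of Lemma 6,

$$\Phi\bigl[\mathbf 1\{\xi(z)\ge a\}\bigr]\ge\pi\qquad\text{for every }\xi\in\mathcal H. \tag{6}$$

Fix a wall $\xi$. If $\xi\cdot X>0$, then $V_E(X)\ge1$. By Eq. (6), Part 2 and induction on $k$, we have $V_E(X)\ge\pi^k$ whenever $\xi\cdot X>-ka$. Taking $k=\lfloor-\xi\cdot X/a\rfloor+1$ proves the claim for walls, with $r_0=\ln(1/\pi)/a$. It extends to $\Delta$ by taking geometric means. □

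The next lemma says that if $\zeta$ makes too little progress, then $V_E$ can be driven down relative to $e^{\zeta\cdot X}$ at a steady rate.

**Lemma 8.** *Suppose $\gamma>0$, $G(\zeta)<E-\gamma$ and $V_E(X)<\infty$. Then there is a path $X_0=X$, $X_{k+1}=X_k+\hat z_k$, with $z_k\in B$, along which*

$$V_E(X_k)\,e^{-\zeta\cdot X_k}\le e^{-\gamma k}\,V_E(X)\,e^{-\zeta\cdot X}. \tag{7}$$

**Proof:** It is enough to find one step. If there were none, then $V_E(X+\hat z)\ge e^{-\gamma}V_E(X)e^{\zeta(z)}$ for all $z\in B$. Part 2 of Lemma 7 would give $V_E(X)\ge e^{E-\gamma-G(\zeta)}V_E(X)$. This is impossible, since $0<V_E(X)<\infty$. □

Let $\mathcal C_0$ consist of those $\zeta\in P$ for which there are $E<E^*$ and $c\in(0,1]$ with

$$V_E(X)\ge c\,e^{\zeta\cdot X} \tag{8}$$

for all $X\notin K$. Define $\mathcal D_0$ in the same way, but with Eq. (8) required for all $X\in K$.

In Eq. (8) we may always increase $E$ and decrease $c$. Taking geometric means then shows that both sets are convex. The set $\mathcal C_0$ contains $0$. The set $\mathcal D_0$ contains $r_0\Delta$ and is closed under multiplication by scalars greater than one. Let $M=\sup\{|\xi(z)|:\xi\in\Delta,\ z\in B\}$.

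**Lemma 9.** *Let $\zeta=r\xi$ with $r\ge0$ and $\xi\in\Delta$. Suppose $G(\zeta)<E^*-\gamma$, where $\gamma>0$.*

1. *If $\zeta\in\mathcal C_0$, then $(r+\gamma/M)\xi\in\mathcal C_0$.*
2. *If $\zeta\in\mathcal D_0$ and $\gamma\le Mr$, then $(r-\gamma/M)\xi\in\mathcal D_0$.*
3. *$\zeta$ does not lie in both closures $\overline{\mathcal C_0}$ and $\overline{\mathcal D_0}$.*

**Proof:** In each part, take $E<E^*$ large enough that $G(\zeta)<E-\gamma$ and that the instances of Eq. (8) in use hold. Points where $V_E$ is infinite need no checking.

For Part 1, let $X\notin K$. If $\xi\cdot X\le0$, the required bound follows from $V_E(X)\ge1$. Otherwise, follow the path of Lemma 8 for $k=\lceil\xi\cdot X/M\rceil-1$ steps. Then $\xi\cdot X_k>0$, so $X_k\notin K$, and the left side of Eq. (7) is at least $c$. Hence

$$V_E(X)\ge c\,e^{\gamma k}e^{\zeta\cdot X}\ge c\,e^{-\gamma}\,e^{(r+\gamma/M)\xi\cdot X}.$$

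For Part 2, let $X\in K$ and take $k=\lfloor-\xi\cdot X/M\rfloor$. Then $\zeta\cdot X_k\le0$. So Eq. (8) holds at $X_k$ whether or not $X_k\in K$. Hence

$$V_E(X)\ge c\,e^{\gamma k}e^{\zeta\cdot X}\ge c\,e^{-\gamma}\,e^{(r-\gamma/M)\xi\cdot X}.$$

For Part 3, suppose otherwise. Choose $\zeta_1\in\mathcal C_0$ and $\zeta_2\in\mathcal D_0$, each within $\gamma/2$ of $\zeta$ uniformly on $B$. Follow the path of Lemma 8 from $X=0$. At each $X_k$, Eq. (8) holds for $\zeta_1$ or for $\zeta_2$. So Eq. (7) gives $c\,e^{-\gamma k/2}\le e^{-\gamma k}V_E(0)$ for every $k$. This contradicts $V_E(0)<\infty$. □

**Proof of Theorem 5:** Let

$$\mathcal C=\{\zeta\in\overline{\mathcal C_0}:-\zeta(x_0)\le r_0\},\qquad\mathcal D=\overline{\mathcal D_0}.$$

These sets are closed and convex. They have the form required of a schedule, with $\alpha(\xi)=\max\{r:r\xi\in\mathcal C\}$ and $\beta(\xi)=\min\{r:r\xi\in\mathcal D\}$. Both functions are at most $r_0$. Since $G(0)=0<E^*$, Lemma 9 applies to $\zeta=0$. Its first part gives $\alpha>0$, and its third gives $\beta>0$.

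It remains to show that $G\ge E^*$ on $\Sigma$. If $\beta(\xi)\le r\le\alpha(\xi)$, this is Part 3 of Lemma 9. That also covers $r=\alpha(\xi)$ when $\alpha(\xi)=r_0$.

Now let $r=\alpha(\xi)<r_0$, and suppose $G(r\xi)<E^*-\gamma$ for some $\gamma>0$. Take $r_j\xi_j\in\mathcal C_0$ converging to $r\xi$. Evaluating at $x_0$ shows that $r_j\to r$, and hence $\xi_j\to\xi$. By continuity of $G$, Part 1 applies for large $j$. Thus $(r+\gamma/M)\xi\in\overline{\mathcal C_0}$, contradicting the definition of $\alpha(\xi)$. The case $r=\beta(\xi)$ follows in the same way from Part 2, with $\gamma<Mr$. □

**Proof of Theorem 1:** Theorem 4 gives $E^*\ge R(\alpha,\beta)$ for every schedule. If $E^*>0$, Theorems 4 and 5 give the rest. If $E^*=0$, the constant schedules $\alpha=\beta=\epsilon$ have $R\ge-\epsilon M$, so the supremum is zero. □

**Proof of Theorem 2:** The operator $\Phi$ is again monotone and commutes with increasing affine maps. It is continuous because $B$ is finite.

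In the algorithm, the player uses a mixed action that is optimal for $F=e^\zeta$. Then $\mathbb E\,e^{\zeta(z)}\le e^{-G(\zeta)}$ against every reply. The proof of Theorem 4 goes through with expectations in place of averages over chips.

In Part 1 of Lemma 7, the opponent plays an optimal mixed action for the function at hand. This gives $\mathbb EF\ge\Phi[F]$ and replaces Part 3 of Lemma 6.

Part 2 of Lemma 6 was used only to obtain Eq. (6). By hypothesis and compactness, there is an $a>0$ such that, for every wall $\xi$ and action $i$, some $P_{ij}$ gives positive probability to $\{\xi\ge a\}$. An opponent who plays uniformly at random therefore ensures Eq. (6) for some $\pi\in(0,1)$. The rest is unchanged. □

## 6. Computing the exponent

### 6.1. Schedules from convex sets

The simplest schedules come from a single convex set.

**Corollary 10.** *Under Assumptions 1–3, let $Q\subset P\setminus\{0\}$ be a compact convex set that meets every ray of $P$. Then $E^*\ge\min_QG$.*

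**Proof:** Let $\beta(\xi)\xi$ and $\alpha(\xi)\xi$ be the first and last points of $Q$ on the ray through $\xi$. Then $\mathcal C=[0,1]\cdot Q$ and $\mathcal D=[1,\infty)\cdot Q$ are closed and convex, and $\Sigma=Q$. □

In particular, Eq. (4) is an equality if there are finitely many walls $\xi_j$ and $G$ is concave on $P$. To see this, choose a nearly optimal rate $r_j$ for each wall, and let $Q$ be the convex hull of the points $r_j\xi_j$.

The qualitative form of Blackwell's principle always holds.

**Corollary 11.** *Under Assumptions 1–3, the following are equivalent: $E^*>0$; every $\xi\in\Delta$ has $\sup_rG(r\xi)>0$; some $x$ with $\|x\|\le\delta$ satisfies every wall strictly.*

**Proof:** For $\xi(x)=u\cdot x+b$, Assumption 2 and the triangle inequality give $\Phi[\xi]\ge b-\delta\|u\|$, and $w=-u$ gives equality. Thus $\Phi[\xi]=\min_{\|x\|\le\delta}\xi(x)$. By the minimax theorem, the third condition says that $\max_\Delta\Phi[\xi]<0$.

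Now $\Phi[e^{r\xi}]\ge1+r\Phi[\xi]$, so the second condition implies the third. Also $\Phi[e^{r\xi}]\le1+r\Phi[\xi]+O(r^2)$ as $r\to0$, uniformly on $\Delta$. So the third implies the first, by Corollary 10 with $Q=r\Delta$. The first implies the second by Eq. (4). □

### 6.2. Ball games

We call a drifting game a *ball game* if $0<\delta<1$ and $B$ is a subset of the unit ball that contains all of the ball's extreme points. The examples $\{-1,+1\}$, $\{-1,0,+1\}$, $[-1,+1]$ and, with $p=1$, $\{-1,+1\}^n$ and $[-1,+1]^n$ cover the boosting games in Schapire's paper.

Assumption 2 holds with $\mu=1-\delta$, so Part 2 of Lemma 6 reads

$$\Phi[F]\ge\frac{1-\delta}2\sup F+\frac{1+\delta}2\inf F. \tag{9}$$

The right side is the one-step operator of biased tug-of-war (Peres, Pete & Somersille, 2010). Define $\eta$ by $\delta=\tanh\eta$, and let

$$\kappa(r)=\cosh r-\delta\sinh r=\frac{\cosh(r-\eta)}{\cosh\eta}.$$

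For $\zeta(x)=u\cdot x+b$, we then have

$$G(\zeta)=-b-\ln\kappa(\|u\|). \tag{10}$$

Indeed, let $r=\|u\|>0$. Eq. (9) gives $\Phi[e^{u\cdot z}]\ge\kappa(r)$. For the reverse inequality, take $w=-u\sinh r/r$ and use $e^y\le\cosh r+y\sinh r/r$ for $|y|\le r$.

Since $\ln\kappa$ is convex, $G$ is concave on any convex set on which $\|u\|$ is linear. For $p=1$, this holds on all of $P$ when the normals of the walls lie in one orthant. That is why Eq. (4) is tight for binary and multiclass boosting. In general $G$ is not concave. The same nonconvexity appears in the controlled random walks of Yilmaz and Zeitouni (2019).

In a ball game, only the rates used inside the target matter.

**Corollary 12.** *In a ball game satisfying Assumption 3,*

$$E^*=\sup_\beta\ \inf_{\xi\in\Delta}G(\beta(\xi)\xi),$$

*where $\beta$ ranges over the bounded positive functions for which $\mathcal D$ is closed and convex.*

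**Proof:** By Theorem 1, it suffices to complete a given $\beta$ with $E=\inf_\xi G(\beta(\xi)\xi)>0$ to a schedule with $R\ge E$. Write $\xi=(u,b)$ and $\bar r=\sup\beta$. For $u\ne0$, Eq. (10) shows that $G(r\xi)\ge E$ exactly when

$$\psi(r\|u\|)\le-b/\|u\|,\qquad\text{where }\psi(y)=\frac{E+\ln\kappa(y)}y .$$

Let $y^*$ minimize $\psi$ on $(0,\bar r\max_\Delta\|u\|]$, and set $\alpha(\xi)=\min\{\bar r,\ y^*/\|u\|\}$. Then $1/\alpha$ is convex and continuous.

Along each ray $G$ is concave, so $\{r:G(r\xi)\ge E\}$ is an interval. It contains $\beta(\xi)$. If $u\ne0$, it also contains $y^*/\|u\|$, and if $u=0$, it is unbounded above. In both cases it contains $\alpha(\xi)$. □

### 6.3. A game in which the outside rates matter

The function $\alpha$ cannot be dropped from Theorem 2. Let $A$ be the negative quadrant, so that $P=\mathbb R^2_+$. Give the player two actions and the opponent one.

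Take a very thin ellipse whose interior contains the segment from $(10,0)$ to $(1,1)$. As it misses the origin, it can be written as $\{u:a\cdot u-\frac12u^\top Su\ge1\}$ with $S$ positive definite. Let the first action pay $y-\epsilon a$, where $y$ is finitely supported with mean zero and covariance $S$. Let the second action pay the same with the coordinates exchanged.

As $\epsilon\to0$, the concave functions $-\epsilon^{-2}\ln\mathbb Ee^{\epsilon u\cdot(y-\epsilon a)}$ converge locally uniformly to the quadratic above. So for small $\epsilon$, the set $\{u:G(\epsilon u)\ge\epsilon^2\}$ contains the broken line through $(10,0)$, $(1,1)$, $(0,10)$, and lies within distance $0.1$ of it.

This line, scaled by $\epsilon$, bounds a convex set $\mathcal D$. Thus $\beta$ alone would promise the exponent $\epsilon^2$. But in a schedule with $R\ge\epsilon^2$, the set $\mathcal C$ would contain $\epsilon(9,0)$ and $\epsilon(0,9)$, and hence $\epsilon(4.5,4.5)$. Its last point on the diagonal would have $G<\epsilon^2$. No such schedule exists, so $E^*<\epsilon^2$.

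## 7. Deriving the exponents of old and new games

We now solve two families of ball games, both with and without a known deadline.

### 7.1. Cones

A classifier that depends only on the direction of its vector of votes is correct on a cone. Let $A\ne\mathbb R^n$ be any closed cone, not necessarily convex, and let

$$\sigma=\max_{\|x\|\le1}\ \operatorname{dist}(x,\mathbb R^n\setminus A)\ \in[0,1].$$

To bound $v_T$ from below, we borrow from tug-of-war the strategy of pulling toward a point. Let $J(a)$ be the relative entropy of a $\pm1$ variable of mean $a$ with respect to one of mean $\delta$. Direct calculation gives

$$J(\tanh\rho)=(\rho-\eta)\tanh\rho+\ln\frac{\cosh\eta}{\cosh\rho}. \tag{11}$$

Put $N=n+2$.

**Lemma 13.** *In a ball game, let $k\ge1$ and $d_0,d_1\ge N$ be integers with $|d_1-d_0|\le k$ and $d_1-d_0\equiv k\pmod 2$. Let $L\ge0$ be bounded, with $L\ge1$ on the ball of radius $d_1$ about a point $y$. Then, on the ball of radius $d_0$ about $y$,*

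$$\Phi^kL\ \ge\ \frac{e^{-kJ((d_1-d_0)/k)}}{k(k+1)} .$$

**Proof:** Let $\|s-y\|\le d$. Every move leaves the chip within distance $d+1$ of $y$. We claim that if $d>N$, some move leaves it within distance $d-1$. This is clear if $\|s-y\|<n+1$. Otherwise, write $y-s$ as a nonnegative combination of $n+1$ extreme points of the unit ball, with coefficients summing to $\|y-s\|$. Some coefficient is at least one, and the corresponding extreme point is the required move.

Let $b_j(d)$ be the infimum of $\Phi^jL$ on the ball of radius $d$ about $y$. By Eq. (9),

$$b_{j+1}(d)\ge\tfrac{1+\delta}2\,b_j(d+1)+\tfrac{1-\delta}2\,b_j(d-1)\,\mathbf 1\{d>N\}.$$

So $b_k(d_0)$ is at least the probability that a $\pm1$ walk with mean step $\delta$ goes from $d_0$ to $d_1$ in $k$ steps without dropping below $N$.

By the standard binomial estimate, the walk ends at $d_1$ with probability at least $e^{-kJ((d_1-d_0)/k)}/(k+1)$. All step sequences that do so are equally likely. Each has a cyclic shift that stays at or above $\min\{d_0,d_1\}$, obtained by cutting the walk at a lowest point. So at least a fraction $1/k$ of them qualify. □

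**Theorem 14.** *In a ball game, for every closed cone $A\ne\mathbb R^n$,*

$$E^*=\lim_{T\to\infty}-\frac1T\ln v_T=\ln\frac{\cosh\eta}{\cosh\left(\frac{1-\sigma}{1+\sigma}\,\eta\right)} .$$

**Proof:** Call the right side $E(\sigma)$. By Eq. (3), it suffices to show that $E^*\ge E(\sigma)$ and $v_T\ge e^{-E(\sigma)T-o(T)}$.

*The shepherd.* We may assume $\sigma>0$. Let the unit vector $x_0$ attain $\sigma$. Take as walls the linear functions $u$ with $u\cdot x_0=-1$ and $\|u\|\le1/\sigma$. They form a convex set, and they define the closed cone generated by the ball of radius $\sigma$ about $x_0$. This cone lies in $A$ and satisfies Assumption 3.

The norms of these walls lie in $[1,1/\sigma]$. Use the constant schedule $\alpha=\beta=2\sigma\eta/(1+\sigma)$. Every element of $\Sigma$ then has norm within $\frac{1-\sigma}{1+\sigma}\eta$ of $\eta$. By Eq. (10), $R\ge E(\sigma)$, and Theorem 4 applies.

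*The adversary.* The strategy is first to hold the chips back and then to pull them out of the cone. Suppose $\sigma<1$, and fix $\tau\in(\sigma,1)$. The complement of $A$ is open. So by compactness there is an $\epsilon>0$ such that each point of the unit ball is within $\tau$ of the center of a ball of radius $\epsilon$ that misses $A$. Let

$$\rho=\frac{1-\tau}{1+\tau}\,\eta,\qquad a=\tanh\rho,\qquad k=\Bigl\lfloor\frac T{1+\tau}\Bigr\rfloor,\qquad d=ak+O(1).$$

Here and below, the $O(1)$ terms are chosen to meet the integrality and parity conditions of Lemma 13. Let $L$ be the indicator of the complement of $A$.

For large $T$, every $s$ with $\|s\|\le d$ lies within $\tau d=a(T-k)+O(1)$ of the center of a ball of radius $N$ that misses $A$. Lemma 13 gives

$$(\Phi^{T-k}L)(s)\ge e^{-(T-k)J(-a)-o(T)}$$

uniformly over these $s$. Now apply the lemma to a multiple of $\Phi^{T-k}L$, with $y=0$, $d_0=N$ and $d_1=d$. We obtain

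$$-\frac1T\ln v_T\le\frac{J(a)+\tau J(-a)}{1+\tau}+o(1).$$

Since $(\rho-\eta)+\tau(\rho+\eta)=0$, Eq. (11) shows that the fraction equals $E(\tau)$. Let $\tau\downarrow\sigma$.

If $\sigma=1$, fix one ball of radius $N$ that misses $A$ and apply the lemma once, with $k=T$. This gives the exponent $J(0)=E(1)$. □

Schapire asked how the minimax loss behaves for large $T$. Theorem 14 answers this, on the exponential scale, for all conical targets in ball games.

The theorem also describes finite flocks. By Part 3 of Lemma 6, the adversary can leave at least $mv_T-2T$ strays. So, for $\sigma>0$, the largest number of chips that can all be brought into $A$ in $T$ rounds is $e^{E(\sigma)T+o(T)}$.

As an example, take the multiclass game with $B=\{-1,+1\}^n$ and $p=1$. If the correct label need only receive the most votes, then $\sigma=1$, and we recover the factor $\sqrt{1-\delta^2}$.

Suppose instead that the votes must put all $n$ labels in the correct order. Then $A=\{x:x_1\ge\dots\ge x_n\}$ and $\sigma=1/(n-1)$, so

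$$E^*=\ln\frac{\cosh\eta}{\cosh\bigl((1-2/n)\eta\bigr)}\ \sim\ \frac{2\delta\eta}{n}\qquad(n\to\infty).$$

Ties may be counted as errors, since Theorem 4 counts chips that lie on a wall. The signs of the weights now change during play, and the weak learner must satisfy Eq. (1) for whichever signs it is given.

Every halfspace containing this cone has exponent at least $\ln\cosh\eta$, so Eq. (4) is off by a factor of order $n$. On the other side, a mixture of unit normals to the walls can have norm as small as $\sigma$. The usual analysis of a sum of exponentials therefore gives only the factor $\min_r(\cosh r-\sigma\delta\sinh r)=\sqrt{1-\sigma^2\delta^2}$, an exponent of order $1/n^2$.

### 7.2. Intervals

Let $n=1$ and $A=[x-\ell,x+\ell]\subset(-1,1)$, with $\ell>0$. The shepherd now wants the average vote to approximate the number $x$, as in regression.

For $-1<y<\delta$, let $\lambda(y)$ be the positive root $r$ of $\ln\kappa(r)+ry=0$. This function is continuous, with $\lambda(0)=2\eta$ and $\lambda(y)\to0$ as $y\uparrow\delta$.

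**Theorem 15.** *In a one-dimensional ball game,*

$$E^*=\sup_{r_1,r_2>0}\ \min\Bigl\{r_1(\ell-x)-\ln\kappa(r_1),\ \ r_2(\ell+x)-\ln\kappa(r_2),\ \ \frac{2\ell\,r_1r_2}{r_1+r_2}\Bigr\}. \tag{12}$$

*For fixed $|x|<\delta$,*

$$\lim_{\ell\to0}\frac{E^*}{\ell}=\frac{2\lambda(x)\lambda(-x)}{\lambda(x)+\lambda(-x)},$$

*whereas $\lim_T-\frac1T\ln v_T=2\eta\ell$ for all sufficiently small $\ell$.*

Taking $x$ close to $\delta$ and then $\ell$ small, we see that knowing the deadline can multiply the exponent by an arbitrarily large factor.

**Proof:** The extreme rays of $P$ are spanned by $\zeta_1(y)=x-\ell-y$ and $\zeta_2(y)=y-x-\ell$. The segment $Q$ from $r_1\zeta_1$ to $r_2\zeta_2$ contains one constant function, namely $-2\ell r_1r_2/(r_1+r_2)$. The three terms in Eq. (12) are the values of $G$ at the two ends and at this constant. On each side of the constant, $G$ is concave. So Corollary 10 shows that $E^*$ is at least the right side of Eq. (12).

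Conversely, given a schedule, let $r_1\zeta_1$ and $r_2\zeta_2$ be the first points of $\mathcal D$ on their rays. Then $Q\subseteq\mathcal D$. So at the first point of $\mathcal D$ on the ray of constants, $G$ is at most the third term. Theorem 1 now gives Eq. (12).

For small $\ell$, the first two terms are positive exactly when $r_1<\lambda(x-\ell)$ and $r_2<\lambda(-x-\ell)$. For fixed $r_1<\lambda(x)$ and $r_2<\lambda(-x)$, they stay bounded away from zero as $\ell\to0$. This gives the limit of $E^*/\ell$.

Now fix the deadline $T$. Let $d(s)=|s-xT|$ and $L=\mathbf 1\{d>\ell T\}$. For $r\ge0$, we have $\Phi e^{rd}=\kappa(r)e^{rd}$ where $d\ge1$, and $\Phi e^{rd}\le e^{2r}$ where $d<1$. Since $\kappa(2\eta)=1$, induction gives

$$\Phi^kL\le e^{-2\eta\ell T}\bigl(e^{2\eta d}+ke^{4\eta}\bigr).$$

So where $d<1$, we have $\Phi^kL\le\theta_T:=(T+1)e^{4\eta-2\eta\ell T}$ for all $k\le T$. A second induction, using this bound where $d<1$, gives

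$$\Phi^kL\le\theta_T+\kappa(r)^ke^{rd}\qquad(k\le T)$$

everywhere. Thus $v_T\le\theta_T+(\kappa(r)e^{r|x|})^T$. As $|x|<\delta$, some $r$ independent of $\ell$ makes $\kappa(r)e^{r|x|}<1$. For small $\ell$, the first term dominates.

For the reverse bound, every point lies within $\ell T+O(1)$ of the center of a ball of radius $N$ on which $L=1$. Apply Lemma 13 with $k=\lceil\ell T/\delta\rceil$. Since $J(-\delta)=2\eta\delta$, we get $\Phi^kL\ge e^{-2\eta\ell T-o(T)}$ everywhere. The same bound then holds for $v_T$. □

## 8. Open problems

With a known deadline, we have found the exponent only for cones and thin intervals in ball games. Is there a formula like Theorem 1 for every game and convex target? For which targets does the deadline make no difference?

Our algorithm loses a factor $e^{O(\sqrt t)}$ through smoothing. What is the true correction, and when is it polynomial in $t$?

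Theorem 1 is an optimization over functions. How hard is it to evaluate when the target is a polytope and the dimension is large?

Finally, Theorem 14 shows that a nonconvex cone in a ball game is no easier than its best convex subcone. What is the exponent of a general nonconvex target?
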